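\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{A short convergence proof for the proximal gradient method\\
with inexact oracle of degree $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Nabou, Glineur and Necoara
for the proximal gradient method with an inexact oracle of degree $q$ on
nonconvex composite problems. We keep the error term of the oracle as it is and
work with one scalar inequality for the step length. For variable parameters,
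this inequality gives the known estimates in a few lines, with equal or smaller
constants. For constant parameters, the rates follow by inspecting a single
iteration, using only that $t^{q-2}$ decreases. The bound obtained in this way
is exact: no sequence of step sizes can guarantee a smaller one.
\end{abstract}

\section{Introduction}

Gradient methods are often run with gradients that are only approximate, or on
functions that are less than smooth. Inexact oracles treat both situations at
once, by allowing an error term in the descent lemma. We study them for the
composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n} f(x):=F(x)+h(x),
\end{equation}
where $h$ is proper, closed and convex, $F$ is real valued, lower
semicontinuous and not necessarily convex, and $f\geq f_\infty$ for some real
number $f_\infty$.

A constant error term $\delta$ was introduced in \cite{DGN} for convex problems
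and used in \cite{Dvu} for nonconvex ones. Nabou, Glineur and Necoara
\cite{NGN} replaced it with $\delta\norm{x-y}^q$, where $q\in[0,2)$. Their main
result bounds the gradient mapping of the inexact proximal gradient method. It
comes as a general estimate \cite[Theorem 1]{NGN} and a rate for polynomially
decaying parameters \cite[Theorem 2]{NGN}. For constant parameters
\cite[Corollary 1]{NGN}, it gives the following rates in squared norm:
\begin{equation}\label{eq:rates}
\mathcal{O}\Big(\frac1k+\delta^{\frac{2}{2-q}}\Big)\ \text{ for } q\in[0,2),
\qquad
\mathcal{O}\Big(\frac1k+\frac{\delta}{k^{q/2}}+\frac{\delta^2}{k^{q-1}}\Big)
\ \text{ for } q\in[1,2).
\end{equation}
The proof first converts the oracle into one of degree zero by a weighted
arithmetic-geometric mean (AM--GM) inequality with a free parameter $\rho$, a
device that goes back to \cite{DGN,Nes}. It then sums the squared gradient
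mappings, compares power sums with integrals from both sides, and tunes $\rho$.
The later extensions known to us use the same conversion, see
\cite[Remark 3.4]{Alk} and \cite[Theorem 4.1]{Hua}.

In this paper we show that most of these steps can be dropped. All our upper
bounds come from inequality \eqref{eq:key} below, which is the classical
sufficient decrease inequality \cite[Lemma 10.4]{Beck} with the error term left
in place. The gain differs from one statement to another.
\begin{itemize}
\item The rates \eqref{eq:rates} get a different proof
(Theorem \ref{th:one} and Corollary \ref{cor:rates}). We pick one iteration at
which $f$ decreases little and observe that its step cannot be long. This needs
no AM--GM inequality, no sum of gradient mappings and no calculus. It gives the
exact worst-case bound, which for $q\in(1,2)$ decays faster than
\eqref{eq:rates}.
\item The rate for decaying parameters (Theorem \ref{th:decay}) no longer needs
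the integral estimate for the step sizes, and it improves by the factor
$1-\zeta$, where $\zeta$ is their decay exponent.
\item For the general estimate (Theorem \ref{th:general}) we only shorten the
original argument and claim no new idea. One scalar maximization, equivalent to
AM--GM, remains. Remark \ref{rem:necessary} shows that the theorem itself
implies it.
\end{itemize}
We follow the numbering of the arXiv version of \cite{NGN}. Two constants are
misprinted there. We prove the statements with the constants that the argument
of \cite{NGN} produces, and show that the printed ones are false
(Remarks \ref{rem:half} and \ref{rem:cor}). The convex results of \cite{NGN},
which are derived there from \cite{DGN}, are not treated here.

Using a nonquadratic upper bound directly is familiar for H\"older continuous
gradients, see \cite{Yas} and \cite[Example 3.1]{BAJN}, where $h=0$ and the
step size depends on the gradient. The closest argument to
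Theorem \ref{th:one} that we know is in \cite{YI}, where the curvature
estimates of an adaptive method are bounded by a negative power of the smallest
gradient mapping. Our lower bound is in the spirit of the piecewise quadratic
worst-case functions known for smooth problems \cite{RGP}.

\section{Notations and preliminaries}

We equip $\mathbb{R}^n$ with the Euclidean inner product and norm. For
$\alpha>0$, the point $\prox_{\alpha h}(z)$ is the minimizer of
$h(x)+\frac{1}{2\alpha}\norm{x-z}^2$. The only result we quote is its
optimality condition \cite[Theorem 6.39]{Beck}: if $x^+=\prox_{\alpha h}(z)$,
then $p=(z-x^+)/\alpha$ belongs to $\partial h(x^+)$, that is,
\begin{equation}\label{eq:prox}
h(x^+)-h(x)\leq\langle p,x^+-x\rangle\qquad\forall x\in\dom h.
\end{equation}

\section{Inexact first-order oracle of degree $q$}

\begin{definition}[\cite{NGN}]\label{def:oracle}
Let $L>0$, $\delta\geq0$ and $q\in[0,2)$. A $(\delta,L)$-oracle of degree $q$
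for $F$ returns, at each $y\in\dom h$, a vector $g(y)$ satisfying (with
$0^0=1$):
\begin{equation}\label{eq:oracle}
F(x)-F(y)\leq\langle g(y),x-y\rangle+\frac L2\norm{x-y}^2+\delta\norm{x-y}^q
\qquad\forall x\in\dom h.
\end{equation}
\end{definition}

For instance, if $\nabla F$ is $L$-Lipschitz, then any $g$ with
$\norm{g-\nabla F}\leq\delta$ is such an oracle with $q=1$. Further
applications are given in \cite{NGN}. The two examples below play no part in
the convergence proofs. They serve in Section \ref{sec:tight} to show that the
bounds are tight.

\begin{example}[One-sided error function]\label{ex:w}
Let $t_+^a$ stand for $t^a$ if $t>0$ and for $0$ otherwise. The nondecreasing,
lower semicontinuous function
\[
w(t):=\frac L2t_+^2+\delta t_+^q
\]
has a $(\delta,L)$-oracle of degree $q$ on $\mathbb{R}$ with $g(0)=0$. Indeed,
subadditivity gives $|x_+^a-y_+^a|\leq|x-y|^a$ for $a\in[0,1]$. Integrating
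this inequality with exponent $a-1$, we get for $a\in(1,2]$:
\[
x_+^a-y_+^a\leq a\,y_+^{a-1}(x-y)+|x-y|^a.
\]
Thus we can take $g(y)=Ly_+$ if $q\leq1$, and $g(y)=Ly_++q\delta y_+^{q-1}$ if
$q>1$.
\end{example}

\begin{example}[Pointwise minimum]\label{ex:min}
If $F_0,\dots,F_k$ have $(\delta,L)$-oracles of degree $q$, then so does
$F=\min_jF_j$. At $y$, use the oracle of any $F_j$ with $F_j(y)=F(y)$, and note
that $F(x)-F(y)\leq F_j(x)-F_j(y)$.
\end{example}

\section{Inexact proximal gradient method}

The method analyzed in \cite{NGN} is the following.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm 1 (I-PGM).} Start from $x_0\in\dom h$. For $j\geq0$:
\begin{enumerate}
\item Call a $(\delta_j,L_j)$-oracle of degree $q$ for $F$ at $x_j$, and let
$g_j$ be its answer.
\item Pick $\alpha_j>0$ and set $x_{j+1}=\prox_{\alpha_jh}(x_j-\alpha_jg_j)$.
\end{enumerate}
\end{minipage}}
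\end{center}

\noindent We denote the initial gap, the step length and the gradient mapping by
\[
\Delta_0:=f(x_0)-f_\infty,\qquad r_j:=\norm{x_{j+1}-x_j},\qquad
G_j:=\frac{x_j-x_{j+1}}{\alpha_j}.
\]
The subgradient in \eqref{eq:prox} is $p_{j+1}=G_j-g_j\in\partial h(x_{j+1})$,
so $G_j$ is the vector $g_j+p_{j+1}$ that is bounded in \cite{NGN}.

\subsection{Nonconvex convergence analysis}\label{sec:main}

Add \eqref{eq:oracle} and \eqref{eq:prox} for the step from $x_j$ to $x_{j+1}$.
The two inner products sum to
$\langle G_j,x_{j+1}-x_j\rangle=-r_j^2/\alpha_j$, and therefore:
\begin{equation}\label{eq:key}
\frac{r_j^2}{\alpha_j}\leq f(x_j)-f(x_{j+1})+\frac{L_j}{2}r_j^2+\delta_jr_j^q.
\end{equation}
From here on, only real numbers are involved. We begin with the general
estimate.

\begin{theorem}[{\cite[Theorem 1]{NGN}}]\label{th:general}
Let $\rho>0$ and run I-PGM with $\alpha_j\leq1/(L_j+q\rho)$ for all $j$. Then,
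for every $k\geq0$:
\begin{equation}\label{eq:general}
\sum_{j=0}^k\frac{\alpha_j}{2}\norm{G_j}^2\leq\Delta_0+
\frac{2-q}{2\rho^{\frac{q}{2-q}}}\sum_{j=0}^k\delta_j^{\frac{2}{2-q}}.
\end{equation}
\end{theorem}

\begin{proof}
Subtracting $\frac{r_j^2}{2\alpha_j}\geq\frac{L_j+q\rho}{2}r_j^2$ from
\eqref{eq:key} leaves
\[
\frac{\alpha_j}{2}\norm{G_j}^2\leq f(x_j)-f(x_{j+1})
+\Big(\delta_jr_j^q-\frac{q\rho}{2}r_j^2\Big).
\]
As a function of $t=r_j$, the last term has derivative
$qt^{q-1}(\delta_j-\rho t^{2-q})$ for $t>0$. So it is largest at
$t^{2-q}=\delta_j/\rho$, where it equals
$\frac{2-q}{2}\rho\,(\delta_j/\rho)^{\frac{2}{2-q}}$. Now sum over $j$ and use
$f(x_{k+1})\geq f_\infty$.
\end{proof}

\begin{remark}\label{rem:half}
The statement in \cite{NGN} has $\alpha_j$ in place of $\alpha_j/2$, whereas
\eqref{eq:general} is what is proved and subsequently used there. The factor
$1/2$ cannot be omitted for any $q$. Take $F(x)=1-\cos x$ with its exact
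derivative, $h=0$, $L_0=1$, $\delta_0=0$, $\rho=1/6$, $\alpha_0=3/4$,
$f_\infty=0$ and $x_0=\pi/3$. Then $\alpha_0G_0^2=9/16>1/2=\Delta_0$.
\end{remark}

The next bound is that of \cite[Theorem 2]{NGN} multiplied by $1-\zeta\leq1$.

\begin{theorem}\label{th:decay}
Let $\rho>0$ and $\beta,\zeta\in[0,1)$, and run I-PGM with
\[
L_j=L,\qquad\delta_j=\frac{\delta}{(j+1)^{\frac{\beta(2-q)}{2}}},\qquad
\alpha_j=\frac{1}{(L+q\rho)(j+1)^\zeta}.
\]
Then, for every $k\geq0$:
\begin{equation}\label{eq:decay}
\min_{j=0:k}\norm{G_j}^2\leq\frac{2(L+q\rho)\Delta_0}{(k+1)^{1-\zeta}}
+\frac{(2-q)(L+q\rho)\,\delta^{\frac{2}{2-q}}}
{(1-\beta)\,\rho^{\frac{q}{2-q}}\,(k+1)^{\beta-\zeta}}.
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eq:general}, use $\alpha_j\geq\alpha_k$ on the left and
$\sum_{j=0}^k(j+1)^{-\beta}\leq\int_0^{k+1}t^{-\beta}dt
=\frac{(k+1)^{1-\beta}}{1-\beta}$ on the right. Then divide by
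$(k+1)\alpha_k/2$.
\end{proof}

For constant parameters, both theorems can be bypassed. From now on we fix $k$,
take $L_j=L$ and $\delta_j=\delta$, assume $\Delta_0>0$ (otherwise $x_0$ solves
\eqref{eq:problem}), and write
\[
D:=\frac{\Delta_0}{k+1},\qquad
\varepsilon(s):=\frac Ds+\frac L2s+\delta s^{q-1}\quad\text{for } s>0.
\]

\begin{theorem}\label{th:one}
Let $s>0$ and run I-PGM with a constant step size
$\alpha\leq s/\varepsilon(s)$. Then $\min_{j=0:k}\norm{G_j}\leq s/\alpha$. In
particular, $\alpha=s/\varepsilon(s)$ gives:
\begin{equation}\label{eq:one}
\min_{j=0:k}\norm{G_j}\leq\frac{\Delta_0}{(k+1)s}+\frac L2s+\delta s^{q-1}.
\end{equation}
\end{theorem}

\begin{proof}
The first $k+1$ steps decrease $f$ by at most $\Delta_0$ in total, so
$f(x_j)-f(x_{j+1})\leq D$ for some $j\leq k$. If $r_j>s$, dividing
\eqref{eq:key} by $r_j^2$ gives the contradiction
\[
\frac1\alpha\leq\frac{D}{r_j^2}+\frac L2+\frac{\delta}{r_j^{2-q}}
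<\frac{D}{s^2}+\frac L2+\frac{\delta}{s^{2-q}}\leq\frac1\alpha.
\]
Hence $\norm{G_j}=r_j/\alpha\leq s/\alpha$.
\end{proof}

The rates \eqref{eq:rates} are now obtained by substitution.

\begin{corollary}\label{cor:rates}
With a constant step size $\alpha$, I-PGM satisfies the following bounds.
\begin{enumerate}
\item If $0\leq q<2$ and $\alpha=1/(2L)$, then
\[
\min_{j=0:k}\norm{G_j}^2\leq\max\Big\{\frac{8L\Delta_0}{k+1},\;
4L^{\frac{2-2q}{2-q}}\delta^{\frac{2}{2-q}}\Big\}.
\]
\item If $1\leq q<2$ and $\alpha=s/\varepsilon(s)$ with $s=\sqrt{2D/L}$, then
\[
\min_{j=0:k}\norm{G_j}\leq\sqrt{\frac{2L\Delta_0}{k+1}}
+\delta\Big(\frac{2\Delta_0}{L(k+1)}\Big)^{\frac{q-1}{2}}.
\]
\item If $1\leq q<2$, $\delta>0$ and $\alpha=s/\varepsilon(s)$ with
$s=\min\{\sqrt{2D/L},(D/\delta)^{1/q}\}$, then
\[
\min_{j=0:k}\norm{G_j}\leq\sqrt{\frac{2L\Delta_0}{k+1}}
+2\delta^{\frac1q}\Big(\frac{\Delta_0}{k+1}\Big)^{\frac{q-1}{q}}.
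\]
\end{enumerate}
\end{corollary}

\begin{proof}
For the first bound take $s=\max\{\sqrt{2D/L},(\delta/L)^{1/(2-q)}\}$. Then
$\varepsilon(s)/s\leq\frac L2+\frac L2+L=1/\alpha$, so Theorem \ref{th:one}
gives $\min_j\norm{G_j}\leq2Ls$. The second bound is \eqref{eq:one}. For the
third, put $a=\sqrt{LD/2}$ and $b=\delta^{1/q}D^{(q-1)/q}$. The three terms in
\eqref{eq:one} are at most $a+b$, $a$ and $b$, respectively.
\end{proof}

\begin{remark}
The three-term rate in \eqref{eq:rates} is the square of the second bound. The
square of the third is $\mathcal{O}(k^{-1}+\delta^{2/q}k^{-2(q-1)/q})$, which
decays faster for $1<q<2$. Its exponent is the known one for gradients that are
H\"older continuous of order $q-1$, see \cite{Yas,Dvu,NGN}.
\end{remark}

\subsection{Tightness of the bounds}\label{sec:tight}

The convergence proofs are complete, and we now check that their brevity costs
nothing. Let $\varepsilon_*:=\min_{s>0}\varepsilon(s)$. The minimum exists,
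since $\varepsilon(s)\to\infty$ as $s\to0$ and as $s\to\infty$. By
Theorem \ref{th:one}, a suitable constant step size guarantees
$\min_{j=0:k}\norm{G_j}\leq\varepsilon_*$. No sequence of step sizes does
better.

\begin{theorem}\label{th:lower}
For any $\alpha_0,\dots,\alpha_k>0$ there is a problem \eqref{eq:problem} with
$n=1$, $h=0$, $f(x_0)=0$, $f\geq-\Delta_0$ and a $(\delta,L)$-oracle of degree
$q$, on which I-PGM has $|G_j|=\varepsilon_*$ for all $j=0:k$.
\end{theorem}

\begin{proof}
Let $w$ be as in Example \ref{ex:w}. Set $x_0=c_0=0$ and
\[
x_{j+1}=x_j+\alpha_j\varepsilon_*,\qquad
c_i=\min_{j<i}\{c_j+w(x_i-x_j)\},\qquad
F(x)=\min_{j=0:k}\{c_j+w(x-x_j)-\varepsilon_*x\}.
\]
Since $w$ is nonnegative and nondecreasing, we have $c_0\leq\dots\leq c_k$.
Hence, at $x=x_i$ with $i\leq k$, the minimum defining $F$ is attained by
$j=i$. Thus $F(x_0)=0$, and Examples \ref{ex:w} and \ref{ex:min} provide an
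oracle for $F$ that answers $-\varepsilon_*$ at $x_0,\dots,x_k$. So I-PGM
generates these points, with $G_j=-\varepsilon_*$. Finally, the definition of
$\varepsilon_*$ gives $w(t)\geq\varepsilon_*t-D$ for all $t\in\mathbb{R}$. By
induction $c_i\geq\varepsilon_*x_i-iD$, and therefore
$F\geq-(k+1)D=-\Delta_0$.
\end{proof}

\begin{remark}
Let $\delta>0$, let $s$ minimize $\varepsilon$, and put $\rho=\delta s^{q-2}$.
The condition $\varepsilon'(s)=0$ reads $2D=(L+2(q-1)\rho)s^2$, whence
$\varepsilon_*=(L+q\rho)s$. For $\beta=\zeta=0$, the right side of
\eqref{eq:decay} is then
\[
(L+q\rho)\big(2D+(2-q)\rho s^2\big)=\varepsilon_*^2.
\]
By Theorem \ref{th:lower}, both \eqref{eq:general} and \eqref{eq:decay} can
hold with equality. Moreover, Theorem \ref{th:one} gives directly the best
bound that any tuning of $\rho$ can extract from them.
\end{remark}

\begin{remark}\label{rem:cor}
The step sizes and constants of \cite[Corollary 1]{NGN} are recovered from
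\eqref{eq:decay} with $\beta=\zeta=0$. Its first part is the case $\rho=L$. Its
second part is the case $\rho=\delta(L/(2D))^{1-q/2}$, in which the right side
of \eqref{eq:decay} equals
\[
\frac{2D}{L}(L+q\rho)\big(L+(2-q)\rho\big)
=2LD+2\delta L^{1-\frac q2}(2D)^{\frac q2}
+q(2-q)\delta^2\Big(\frac{2D}{L}\Big)^{q-1}.
\]
In \cite{NGN} the middle coefficient is printed as $1+(2-q)$ instead of
$q+(2-q)=2$. For $q>1$ and small $\delta$, the printed value contradicts
Theorem \ref{th:lower}. Indeed, for $L=2D=1$ the minimizer of $\varepsilon$
tends to $1$ as $\delta\to0$, so $\varepsilon_*^2=1+2\delta+o(\delta)$.
\end{remark}

\begin{remark}\label{rem:necessary}
Besides its hypotheses, the proof of Theorem \ref{th:general} uses only the
inequality $\delta t^q-\frac{q\rho}{2}t^2\leq e$, where
$e=\frac{2-q}{2}\rho(\delta/\rho)^{2/(2-q)}$. This is trivial for $q=0$, and
for $q>0$ it is in turn implied by the theorem. Given $t>0$, take $M=L+q\rho$,
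$F(x)=w(x)-Mtx$, $h=0$, $x_0=0$, $\alpha_0=1/M$ and $f_\infty=\inf F$. Then
\eqref{eq:general} with $k=0$ says
\[
-e\leq\Delta_0-\frac M2t^2
=\sup_{x\geq0}\Big\{\frac{q\rho}{2}x^2-\delta x^q-\frac M2(x-t)^2\Big\},
\]
and the right side tends to $\frac{q\rho}{2}t^2-\delta t^q$ as $L\to\infty$.
So the AM--GM inequality is part of the statement \eqref{eq:general}, while
Theorem \ref{th:one} shows that the rates \eqref{eq:rates} do not depend on it.
\end{remark}

\end{document}
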